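# INERTIAL TSENG'S EXTRAGRADIENT METHOD FOR QUASIMONOTONE VARIATIONAL INEQUALITIES IN BANACH SPACES: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Alakoya, Yao and Akinyemi (2023) stated a strong convergence theorem for an anchored inertial Tseng method with a uniformly continuous quasimonotone operator on a 2-uniformly convex, uniformly smooth Banach space. We show that the theorem is false as stated. It fails on the real line, and in a two-dimensional Banach space the iterates can converge to a non-solution. We give a short proof of its conclusion under its hypotheses and two further conditions, neither of which can be deleted. Both hold, for instance, if the step sizes stay away from zero and the inertial bound is less than one. In Hilbert spaces, under the same hypotheses on the operator and with inertial bound less than one, an adaptive choice of the anchoring weights yields the conclusion without Lipschitz continuity or a linesearch.

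**Keywords.** Counterexample; Halpern iteration; Inertial technique; Quasimonotone variational inequalities; Tseng's extragradient method.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The variational inequality problem asks for $p\in C$ with
$$\langle z-p,Ap\rangle\ge0\quad\forall z\in C.$$
Its solutions form the set $VI(C,A)$. The solutions of the dual problem form the closed convex set
$$S=VI(C,A)^d=\{p\in C:\langle z-p,Az\rangle\ge0\ \ \forall z\in C\},$$
which lies in $VI(C,A)$ when $A$ is continuous. The operator $A$ is *quasimonotone* if, for all $y,z\in E$,
$$\langle z-y,Ay\rangle>0\ \Longrightarrow\ \langle z-y,Az\rangle\ge0.$$

Tseng [2] introduced an extragradient method with one projection per iteration. Shehu [3] studied it, also with Halpern's anchoring [4], for monotone Lipschitz operators in 2-uniformly convex spaces. For quasimonotone Lipschitz operators in Hilbert spaces, Liu and Yang [5] obtained weak convergence with a self-adaptive step size, and Alakoya, Mewomo and Shehu [6] obtained strong convergence of inertial variants.

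Mewomo, Alakoya, Yao and Akinyemi [1] combined these techniques in Algorithm 3.1 below. Their main result, [1, Theorem 4.1], asserts strong convergence to the generalized projection of the anchor onto $S$, under Assumptions A and B of Section 3. There $A$ is only required to be uniformly continuous.

More recently, Wang, Liu and Yang [7] analyzed the step size of [5] for uniformly continuous operators in Hilbert spaces, without anchor or inertia, and allowed it to tend to zero. They proved convergence in finite dimensions, and strong convergence in general under an additional growth condition.

**Remark 1.1.** In the notation of Section 3, the proof in [1] relies on two claims that do not follow from its hypotheses.

- Its Lemma 4.1 claims that $\inf_n\lambda_n>0$. The argument takes $\varepsilon$ proportional to $\|w_n-y_n\|$ in an estimate $\|Aw_n-Ay_n\|\le M\|w_n-y_n\|+\varepsilon$. But $M$ depends on $\varepsilon$, and hence on $n$.
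- Its Lemma 4.4 infers $\theta_n\|Jx_n-Jx_{n-1}\|=o(\alpha_n)$ from $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Uniform continuity of $J$ on bounded sets does not preserve this rate.

*Question. Is the theorem nevertheless true, and how simply can its valid part be proved?*

The theorem is false, so it cannot be proved at its stated strength. Each of the two gaps leads to a counterexample. We prove its conclusion under two added conditions, (C1) and (C2), which are implied by the two claims above. Our theorem therefore covers every case in which the argument of [1] is valid. The conditions also allow step sizes that tend to zero. In Hilbert spaces, with inertial bound $\theta<1$, we show how to enforce them by choosing the anchoring weights during the computation.

Several ingredients are borrowed. The descent estimate is Tseng's, in the Banach space form of [1, 3]. The use of the summable decreases of the step size, and of the iterations at which it decreases, appears in [7]. Perturbing the test point in Lemma 4.3 is a classical idea for quasimonotone operators; see [8, 5]. Dividing the descent term by the anchoring weight is a known device for Halpern-type methods, related to the lemmas of [9, 10]. Adaptive anchoring, with a different rule, is studied in [11].

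Section 2 collects the tools, and Section 3 states the algorithm and the assumptions. Section 4 proves convergence, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. PRELIMINARIES

Let $E$ be 2-uniformly convex and uniformly smooth. We use the following standard facts [12, 13, 14]. The space $E$ is reflexive. The normalized duality mapping $J:E\to E^*$ is a bijection and is uniformly continuous on bounded sets. The functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
satisfies
$$\tfrac1c\|x-y\|^2\le\phi(x,y)\le2k^2\|Jx-Jy\|^2,\tag{2.1}$$
where $c\ge1$ is the 2-uniform convexity constant of $E$ and $k$ is the 2-uniform smoothness constant of $E^*$. In particular, $J^{-1}$ is Lipschitz, and taking $y=0$ gives $2k^2c\ge1$. In a Hilbert space, $J=I$ and $c=2k^2=1$.

Directly from the definition, $f\mapsto\phi(p,J^{-1}f)$ is convex and
$$\phi(p,y)=\phi(p,x)+\phi(x,y)+2\langle x-p,Jy-Jx\rangle.\tag{2.2}$$
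For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the unique $y\in D$ such that
$$\langle z-y,Jx-Jy\rangle\le0\quad\forall z\in D.\tag{2.3}$$

We write $t_+=\max\{t,0\}$. We need one fact about real sequences, a two-step version of Xu's lemma [15].

**Lemma 2.1.** *Let $a_n\ge0$, $\tau\in[0,1)$, and*
$$M_n=\max\{a_n,\ (1-\tau)a_n+\tau a_{n-1}\}.\tag{2.4}$$
*Suppose that $a_{n+1}\le(1-\gamma_n)M_n+\gamma_n\beta+d_n$ for all large $n$, where $\beta\ge0$, $\gamma_n\in[0,1]$, $d_n\ge0$ and $\sum d_n<\infty$. Then $\{a_n\}$ is bounded. If also $\sum\gamma_n=\infty$, then $\limsup a_n\le\beta$.*

*Proof.* Put $m_n=(M_n-\beta)_+$. For large $n$ we have $a_{n+1}-\beta\le(1-\gamma_n)m_n+d_n$ and $a_n-\beta\le m_n$. Hence
$$m_{n+1}\le m_n-(1-\tau)\gamma_nm_n+d_n.$$
So $m_n+\sum_{i\ge n}d_i$ is eventually nonincreasing, $\{m_n\}$ converges, and $\sum\gamma_nm_n<\infty$. If $\sum\gamma_n=\infty$, the limit is $0$. Since $a_n\le\beta+m_n$, both assertions follow. ∎

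## 3. MAIN RESULTS

Assumptions A and B are the hypotheses of [1, Theorem 4.1]. We write $\eta_n$ for the sequence called $\phi_n$ there.

**Assumption A.**

- (A1) $E$ is 2-uniformly convex and uniformly smooth.
- (A2) $S\ne\emptyset$.
- (A3) $A$ is uniformly continuous on $E$.
- (A4) $A$ is quasimonotone on $E$.
- (A5) If $z_n\in C$ and $z_n\rightharpoonup z$, then $\|Az\|\le\liminf\|Az_n\|$.
- (A6) $A$ has no zero in $C$.

**Assumption B.**

- (B1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (B2) $\lambda_1>0$, $\theta>0$, $\xi_n>0$ and $0<\mu<1/(k\sqrt{2c})$.
- (B3) $\mu_n,\eta_n\ge0$, $\mu_n\to0$ and $\sum\eta_n<\infty$.
- (B4) $q_n\to q$ in $E$.
- (B5) $\xi_n=o(\alpha_n)$.

**Algorithm 3.1** ([1]). Take $x_0,x_1\in E$. For $n\ge1$, perform the following steps.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\xi_n$.

**Step 2.** $w_n=J^{-1}\big((1-\theta_n)Jx_n+\theta_nJx_{n-1}\big)$.

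**Step 3.** $y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n)$.

**Step 4.** $u_n=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Aw_n)\big)$.

**Step 5.** $x_{n+1}=J^{-1}\big(\alpha_nJq_n+(1-\alpha_n)Ju_n\big)$.

**Step 6.** With the quotient read as $+\infty$ when $Aw_n=Ay_n$, set
$$\lambda_{n+1}=\min\Big\{\frac{(\mu+\mu_n)\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+\eta_n\Big\}.$$

In [1] the algorithm stops if $y_n=w_n$ or $Ay_n=0$. We consider infinite runs. Our proofs do not use this test, and it is never met in our examples.

The assertion of [1, Theorem 4.1] is that Assumptions A and B imply $x_n\to\Pi_Sq$. We prove this after adding the following.

**Assumption C.**

- (C1) $\|Jw_n-Jy_n\|/\lambda_n\to0$ along every subsequence on which $\|w_n-y_n\|^2/\alpha_n$ is bounded.
- (C2) For some $\tau\in[0,1)$, we have $h_n:=(\theta_n-\tau)_+\|Jx_n-Jx_{n-1}\|=o(\alpha_n)$.

**Remark 3.1.** These conditions concern the generated sequences. Corollary 4.1 and Theorem 4.2 give ways to guarantee them in advance. Condition (B5) will serve only to verify (C2).

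## 4. CONVERGENCE ANALYSIS

Throughout this section, Assumption A and (B2)–(B4) hold. Put
$$p=\Pi_Sq,\qquad a_n=\phi(p,x_n),\qquad r_n=\|w_n-y_n\|,\qquad d_n=(\lambda_n-\lambda_{n+1})_+,$$
$$v_n=\frac{Jw_n-Ju_n}{\lambda_n}=\frac{Jw_n-Jy_n}{\lambda_n}+Ay_n-Aw_n.$$
By (2.3), Step 3 says exactly that $y_n\in C$ and
$$\langle z-y_n,v_n\rangle\le\langle z-y_n,Ay_n\rangle\quad\forall z\in C.\tag{4.1}$$
This inequality gives both the descent estimate and the identification of weak limits.

**Lemma 4.1.** *We have $\sum d_n<\infty$, and there is $\sigma>0$ such that, for all large $n$,*
$$\phi(p,u_n)\le\phi(p,w_n)-\sigma r_n^2+d_n.\tag{4.2}$$

*Proof.* Since $0<\lambda_{n+1}\le\lambda_n+\eta_n-d_n$, the sequence $\{\lambda_n\}$ is bounded and $\sum d_n<\infty$. Subdividing segments and using (A3), we find $L$ such that $\|Ax-Ay\|\le L\|x-y\|+1$ on $E$. By Step 6,
$$\|Ju_n-Jy_n\|\le(\lambda_{n+1}+d_n)\|Aw_n-Ay_n\|\le\nu_nr_n+d_n,$$
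where $\nu_n=\mu+\mu_n+Ld_n\to\mu$.

Fix $0<\sigma<1/c-2k^2\mu^2$. By (2.1) and the Cauchy–Schwarz inequality, for large $n$,
$$\phi(y_n,u_n)\le2k^2(\nu_n^2+d_n)(r_n^2+d_n)\le(1/c-\sigma)r_n^2+d_n\le\phi(y_n,w_n)-\sigma r_n^2+d_n.$$
Subtracting two instances of (2.2) with $x=y_n$ gives
$$\phi(p,u_n)-\phi(p,w_n)=\phi(y_n,u_n)-\phi(y_n,w_n)+2\lambda_n\langle p-y_n,v_n\rangle.$$
The last term is nonpositive by (4.1), because $p\in S$. ∎

**Lemma 4.2.** *Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and (C2) holds. Define $M_n$ by (2.4). Then, for all large $n$,*
$$(1-\alpha_n)\phi(p,u_n)\le\big(1-\tfrac{\alpha_n}2\big)M_n-\tfrac\sigma2r_n^2+d_n+o(\alpha_n)\tag{4.3}$$
*and, for some constant $K>0$,*
$$a_{n+1}\le\big(1-\tfrac{\alpha_n}2\big)M_n-\tfrac\sigma2r_n^2+d_n+K\alpha_n.\tag{4.4}$$
*The sequences $\{x_n\},\{w_n\},\{y_n\},\{u_n\}$ are bounded.*

*Proof.* Let $\tilde w_n$ be given by Step 2 with $\min\{\theta_n,\tau\}$ in place of $\theta_n$. Then $\|Jw_n-J\tilde w_n\|=h_n$, and $\phi(p,\tilde w_n)\le M_n$ by convexity. By (2.2) and (2.1),
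$$\phi(p,w_n)\le M_n+2k^2h_n^2+2h_n\|\tilde w_n-p\|\le(1+ch_n)M_n+h_n+2k^2h_n^2.\tag{4.5}$$
For large $n$ we have $ch_n\le\alpha_n/2$ and $\alpha_n\le1/2$, so (4.2) gives (4.3). Convexity also gives $a_{n+1}\le(1-\alpha_n)\phi(p,u_n)+\alpha_n\phi(p,q_n)$, and (4.4) follows.

By (4.4) and Lemma 2.1, $\{a_n\}$ is bounded. Then (4.4), (4.5) and (4.2) bound $r_n$, $\phi(p,w_n)$ and $\phi(p,u_n)$, respectively. Now apply (2.1). ∎

**Lemma 4.3.** *If $v_n\to0$ and $y_n\rightharpoonup y$ along a subsequence, then $y\in S$.*

*Proof.* We work along the subsequence. The set $C$ is weakly closed, so $y\in C$. Suppose that $\langle z-y,Az\rangle<0$ for some $z\in C$. Since $A$ is continuous and $\{y_n\}$ is bounded and weakly convergent, there is $t>0$ such that, for all large $n$,
$$\langle z'-y_n,Az'\rangle<0\quad\text{whenever }\|z'-z\|\le t.$$
Quasimonotonicity gives $\langle z'-y_n,Ay_n\rangle\le0$ for all these $z'$. Taking the supremum over $z'$ and using (4.1), we obtain
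$$t\|Ay_n\|\le\langle y_n-z,Ay_n\rangle\le\langle y_n-z,v_n\rangle\to0.$$
By (A5), $Ay=0$, contrary to (A6). ∎

**Theorem 4.1.** *Under Assumption A, (B1)–(B4), (C1) and (C2), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $\Pi_Sq$.*

*Proof.* Put $\bar x_n=J^{-1}(\alpha_nJp+(1-\alpha_n)Ju_n)$. By (2.2) and convexity,
$$a_{n+1}-2\alpha_n\langle x_{n+1}-p,Jq_n-Jp\rangle\le\phi(p,\bar x_n)\le(1-\alpha_n)\phi(p,u_n).$$
Since $Jq_n\to Jq$ and $\{x_n\}$ is bounded, (4.3) yields, for large $n$,
$$a_{n+1}\le\big(1-\tfrac{\alpha_n}2\big)M_n+\tfrac{\alpha_n}2b_n+d_n,$$
where
$$b_n=4\langle x_{n+1}-p,Jq-Jp\rangle-\sigma\frac{r_n^2}{\alpha_n}+o(1).$$

Fix $\beta>0$, and suppose that $b_n>\beta$ along a subsequence. Along it, $r_n^2/\alpha_n$ is bounded. Hence $r_n\to0$ and $Aw_n-Ay_n\to0$, so $v_n\to0$ by (C1). Moreover,
$$Jx_{n+1}-Jy_n=\alpha_n(Jq_n-Ju_n)+\lambda_n(Aw_n-Ay_n)\to0,$$
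so $x_{n+1}-y_n\to0$. Pass to a further subsequence with $y_n\rightharpoonup y$. Lemma 4.3 gives $y\in S$, and then (2.3) gives the contradiction
$$\beta\le4\langle y-p,Jq-Jp\rangle\le0.$$

Thus $b_n\le\beta$ for all large $n$, and Lemma 2.1 shows that $\limsup a_n\le\beta$. Since $\beta>0$ was arbitrary, $\|x_n-p\|^2\le ca_n\to0$. ∎

**Corollary 4.1.** *Under Assumptions A and B, $x_n\to\Pi_Sq$ provided that both of the following hold.*

1. *Either $\inf\lambda_n>0$ (as is the case when $A$ is Lipschitz), or $E$ is a Hilbert space and $\alpha_n=o(\lambda_n^2)$.*
2. *Either $\theta<1$, or $E$ is a Hilbert space, or $\theta_n\|Jx_n-Jx_{n-1}\|=o(\alpha_n)$.*

*Proof.* Condition (C2) holds with $\tau=\theta$ if $\theta<1$. In the other two cases it holds with $\tau=0$, by (B5) in the Hilbert case. So the iterates are bounded by Lemma 4.2.

Suppose that $r_n^2=O(\alpha_n)$ along a subsequence. Then $Jw_n-Jy_n\to0$ along it, which gives (C1) if $\inf\lambda_n>0$. In the Hilbert case, $r_n/\lambda_n=O(\sqrt{\alpha_n}/\lambda_n)\to0$. Finally, if $A$ is $\ell$-Lipschitz with $\ell>0$, Step 6 gives $\lambda_n\ge\min\{\lambda_1,\mu/\ell\}$. ∎

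**Remark 4.1.** The proof in [1] uses six lemmas and the subsequence principle of [9], and it compares all five of $x_n,w_n,y_n,u_n,x_{n+1}$ along subsequences. The proof above needs no such principle, never compares $x_n$ with $w_n$ or $x_{n+1}$ in norm, and identifies weak limits without a case distinction. It also avoids the restriction $\theta_n\le1$, used implicitly in [1, (4.3)].

Our second theorem recovers the non-Lipschitz statement in Hilbert spaces. The weight $\alpha_n$ is first needed in Step 5, so it may depend on $r_n$.

**Theorem 4.2.** *Let $E$ be a Hilbert space, let Assumption A and (B2)–(B4) hold, and let $\theta<1$. Put $j_1=1$ and, in Step 5, choose*
$$(\alpha_n,\ j_{n+1})=\begin{cases}\Big(\dfrac1{j_n+1},\ j_n+1\Big)&\text{if }r_n\le\lambda_n/j_n,\\[2mm]\Big(\dfrac{\min\{1,r_n^2\}}{n+1},\ j_n\Big)&\text{otherwise.}\end{cases}$$
*Then $\{x_n\}$ converges strongly to $\Pi_Sq$.*

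*Proof.* Condition (C2) holds with $\tau=\theta$. Also $\alpha_n\in(0,1/2]$ and $\alpha_n\to0$, whether or not $\{j_n\}$ is bounded. So (4.4) holds.

Suppose that $j_n=j$ for all large $n$. Then $\alpha_n=o(r_n^2)$, so eventually $a_{n+1}\le M_n-\frac\sigma4r_n^2+d_n$. As $a_n\le M_n$, this implies
$$M_{n+1}\le M_n-(1-\tau)\tfrac\sigma4r_n^2+d_n.$$
Hence $r_n\to0$. Since eventually $\lambda_n<jr_n$, also $\lambda_n\to0$, and so $\lambda_{n+1}<\lambda_n$ infinitely often. For large such $n$, Step 6 gives
$$\|Aw_n-Ay_n\|>\mu r_n/\lambda_n>\mu/j,$$
which contradicts (A3).

Thus $j_n\to\infty$. Every number $1/(j+1)$, $j\ge1$, occurs as a weight, so (B1) holds. In the second case of the rule, $r_n^2/\alpha_n\ge n+1$. A subsequence on which $r_n^2/\alpha_n$ is bounded therefore falls eventually under the first case, where $r_n/\lambda_n\le1/j_n\to0$. This is (C1), and Theorem 4.1 applies. ∎

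## 5. COUNTEREXAMPLES

Each example satisfies Assumptions A and B, with a monotone operator and $\mu_n=0$. The spaces are finite-dimensional, so (A5) follows from continuity.

Two examples use $\ell_{4/3}^m$, that is, $\mathbb R^m$ with the $4/3$-norm. This space satisfies (A1), its dual is $\ell_4^m$, and
$$J^{-1}f=\|f\|_4^{-2}(f_1^3,\dots,f_m^3).\tag{5.1}$$
In those two examples, $\mu$ is any number allowed by (B2). In particular, $\mu<1$.

**Example 5.1 (convergence to a non-solution).** Let
$$E=\ell_{4/3}^2,\qquad C=\{z:z_2\ge-\tfrac18\},\qquad Az=(0,\,1+\sqrt[3]{z_2}).$$
The operator is monotone and uniformly continuous, and its second component is at least $1/2$ on $C$. Hence $S=VI(C,A)=\{z:z_2=-1/8\}$.

Put
$$P(t)=J^{-1}(1,t)=(1+t^4)^{-1/2}(1,t^3).$$
Then $AP(t)=(0,1+g(t))$, where $g(t)=t(1+t^4)^{-1/6}$. On $[0,1/2]$ we have $0\le g\le1$ and
$$g'(t)=\frac{1+t^4/3}{(1+t^4)^{7/6}}\ge\frac12,\qquad\|P'(t)\|=\frac{\|(-2t^3,\,3t^2+t^6)\|}{(1+t^4)^{3/2}}\le6t^2.$$
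Therefore
$$\|P(t)-P(s)\|\le12t^2\|AP(t)-AP(s)\|\qquad(0\le s<t\le\tfrac12).\tag{5.2}$$

Take $q_n=P(0)$, $\theta_n=0$, $x_0=x_1=P(1/200)$ and $\lambda_1=1/800$. Let $\{\eta_n\}$ and $\{\xi_n\}$ be any admissible sequences. Let $\alpha_n\le1/2$ satisfy (B1), for instance $\alpha_n=1/(n+1)$. We show by induction that
$$x_n=P(t_n),\qquad0<t_n\le\tfrac1{200},\qquad\lambda_n\le t_n/4.$$

Given this for $n$, put $s_n=t_n-\lambda_n(1+g(t_n))\in[t_n/2,t_n)$. Since $P(s_n)\in C$, we have $y_n=P(s_n)\ne w_n$ and $Ju_n=Jw_n-\lambda_nAy_n$. Thus $x_{n+1}=P(t_{n+1})$, where
$$t_{n+1}=(1-\alpha_n)\big(t_n-\lambda_n(1+g(s_n))\big)\in[\,t_n/4,\ (1-\alpha_n)t_n\,].$$
By Step 6 and (5.2),
$$\lambda_{n+1}\le12t_n^2\le48t_nt_{n+1}\le t_{n+1}/4,$$
which completes the induction.

Since $\sum\alpha_n=\infty$, we get $t_n\to0$. So $x_n\to(1,0)\notin VI(C,A)$.

Here (C2) holds, so (C1) cannot be deleted. Moreover, the induction keeps the second coordinate of $x_n$ positive for *every* choice of weights in $(0,1/2]$. Thus Theorem 4.2 does not extend to all spaces satisfying (A1).

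**Example 5.2 (failure on the real line).** Let $E=\mathbb R$, $C=[0,\infty)$ and $Ax=1+\sqrt{x_+}$, so that $S=\{0\}$. Take
$$q_n=x_0=x_1=\lambda_1=1,\qquad\mu=\tfrac12,\qquad\theta_n=\eta_n=0,\qquad\xi_n=\alpha_n^2.$$
Then $\{\lambda_n\}$ is nonincreasing. If $0<x_n\le1$, then $y_n=(x_n-\lambda_nAx_n)_+<x_n$. Also $u_n=x_n-\lambda_nAy_n$ if $y_n>0$, and $u_n=\lambda_n\sqrt{x_n}$ if $y_n=0$. In both cases $(x_n-2\lambda_n)_+\le u_n\le1$. Hence, for any weights, $0<x_n\le1$ for all $n$, and
$$x_{n+1}\ge x_n+\alpha_n(1-x_n)-2\lambda_n.\tag{5.3}$$

We first note that *if $\alpha_n=1/(n+1)$ for all large $n$, then $\lambda_n\to0$*. Otherwise $\inf\lambda_n>0$, and Corollary 4.1 gives $x_n\to0$. Then $y_n=0$ for large $n$, so $\lambda_{n+1}\le\sqrt{x_n}/2\to0$, a contradiction.

Now define the weights in rounds $j=2,3,\dots$, each with two parts.

1. Use $\alpha_n=1/(n+1)$ until an index $n\ge j$ with $\lambda_n\le1/(8j)$ is reached. This happens by the preceding observation.
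2. Then use $\alpha_n=1/j$ until $x_n>1/2$. This happens because, by (5.3), $x_{n+1}\ge x_n+1/(4j)$ as long as $x_n\le1/2$.

The resulting weights satisfy $\alpha_n\ge1/(n+1)$ and $\alpha_n\to0$, so (B1) holds. Yet $x_n>1/2$ infinitely often, and $\{x_n\}$ does not converge to $\Pi_Sq=0$.

**Example 5.3 (wrong limit for a constant operator).** Let
$$E=\ell_{4/3}^3,\qquad C=\{z:z_3\ge0\},\qquad A\equiv(0,0,1),$$
so that $S=\{z:z_3=0\}$. Take $Jq_n=(1,1,1)$, $Jx_0=Jx_1=(1,-1,1)$, $\theta=\lambda_1=1$ and $\eta_n=0$. Then $\lambda_n=1$ for all $n$, so $\inf\lambda_n>0$. For $j\ge1$, put
$$\alpha_{2j-1}=\frac1{j+1},\qquad\alpha_{2j}=\frac1{(j+1)^2},\qquad\theta_{2j-1}=0,\qquad\theta_{2j}=1.$$
Then (B1) holds and $w_{2j-1}=w_{2j}=x_{2j-1}$.

If $Jw_n=(f_1,f_2,f_3)$ with $0<f_3\le1$, then (2.3) and (5.1) give $Ju_n=Jy_n=(f_1,f_2,0)$. In particular, $y_n\ne w_n$. By induction,
$$Jx_{2j-1}=\Big(1,-\frac1j,\frac1{j^2}\Big),\qquad Jx_{2j}=\Big(1,0,\frac1{j+1}\Big).$$
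By (5.1), $x_n=(1,0,0)+O(n^{-3})$. So $\|x_n-x_{n-1}\|\le\xi_n:=K'n^{-3}$ for a suitable $K'$. This makes the chosen $\theta_n$ admissible in Step 1, and (B5) holds because $\alpha_n\ge(n+1)^{-2}$. Nevertheless,
$$x_n\to(1,0,0)\ne\tfrac1{\sqrt2}(1,1,0)=J^{-1}(1,1,0)=\Pi_Sq.$$

Here (C1) holds, so (C2) cannot be deleted. The example also shows that $\theta<1$ cannot be weakened to $\theta\le1$ in Corollary 4.1.

**Remark 5.1.** Theorem 4.2 of [1] replaces (A4) and (A5) by two weak continuity conditions, which every continuous operator on a finite-dimensional space satisfies. The three examples therefore refute that theorem as well.

## 6. CONCLUSION

The main theorem of [1] is false as stated, for two independent reasons: the step sizes may collapse, and the inertial bound is imposed in $E$ although the inertial step is taken in $E^*$. With (C1) and (C2) added, its conclusion has a short proof. In Hilbert spaces with $\theta<1$, adaptive anchoring weights give the conclusion for every operator satisfying Assumption A.

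We have not obtained a linesearch-free method for all such operators in the Banach spaces of (A1). Nor have we decided whether the original assertion holds in Hilbert spaces for the particular weights $\alpha_n=1/(n+1)$.
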